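# Exact $L_p$ rate in the invariance principle for direct and length-biased data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how close, in $L_p$ distance, the uniform empirical process can be brought to a Brownian bridge outside an event of probability $\delta_n$. Let $1\le p<\infty$ and $\delta_n=n^{-a+o(1)}$, with $\limsup\delta_n<1$ and $\sqrt n\,\delta_n\to\infty$. The smallest distance over all couplings is asymptotic to
$$
(E|Z|^p)^{1/p}\left(\frac{1+2a}{24\sqrt3\,\pi}\,\frac{\log n}{n}\right)^{1/2},
$$
where $Z$ is standard normal. For $a>1/2$ the order jumps to $n^{-1/2}\log n$. The exact asymptotics of the Lévy–Prokhorov distance in $L_p$ follow. For $a\le 1/2$ we obtain the corresponding results for length-biased data, on a compact subinterval of $(0,\infty)$ around which the density is continuous and positive. They require three inverse moments of the observations, or two when $\delta_n$ is constant.

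**KEYWORDS** Hungarian construction; invariance principle; length-biased data; Lévy–Prokhorov distance; $L_p$ distance.

**MATHEMATICS SUBJECT CLASSIFICATION** 60F17; 62G30; 62G07

## 1. Introduction

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let
$$
\beta_n(u)=n^{-1/2}\sum_{i=1}^n\{I(U_i\le u)-u\}.
$$
Many limit theorems for $L_p$ statistics are proved by replacing $\beta_n$, or a related process, with its Gaussian limit. The best accuracy with which a random function $\xi$ can be replaced by $\xi'$ is
$$
\rho(\xi,\xi';\delta)=\inf\{r:\ P(\|\xi-\xi'\|>r)\le\delta\ \text{ for some coupling of }\xi\text{ and }\xi'\}.
$$

Komlós et al. (1975) constructed a Brownian bridge $B$ with
$$
P\{\sqrt n\,\|\beta_n-B\|_\infty>C\log n+x\}\le Ce^{-cx},\qquad x>0. \tag{1}
$$
The order $n^{-1/2}\log n$ is optimal in the supremum norm. The construction was refined by Bretagnolle and Massart (1989) and Carter and Pollard (2004); see Cattaneo and Yu (2024) for recent uniform couplings. Csörgő and Horváth (1988) proved central limit theorems for $L_p$ distances of density estimators.

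For length-biased data, Horváth (1985) obtained an invariance principle with uniform error $O(n^{-b})$, where $b<1/2$ depends on the behavior of the distribution near zero. Fakoor and Zamini (2017) used it to prove asymptotic normality of the $L_p$ distance of the kernel estimator of Jones (1991). The coupling error enters their bandwidth conditions. Their Gaussian replacement step needs only the $L_p$ norm of this error, which raises the question of how small that norm can be.

This article answers the question, with the exact constant, for every finite $p\ge1$. We treat $\beta_n$ on $[0,1]$, and the length-biased process on intervals away from the origin under the assumptions of Sec. 2. The order is $(\log n/n)^{1/2}$ as long as the exceptional probability is of larger order than $n^{-1/2}$. Over that range the constant increases by the factor $\sqrt2$. For $\beta_n$ and exceptional probability $n^{-a}$ with $a>1/2$, the order in (1) cannot be improved even in $L_1$.

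The closest published exact results that we know are one-dimensional. Rio (2011) and Bobkov (2018) expressed transport distances in the central limit theorem through the Edgeworth correction. For paths, Coutin and Decreusefond (2020) gave upper bounds in Wasserstein distance.

Several of our tools have earlier sources. The upper bound is a Hungarian construction with a large branching number. Its coarse scales are matched in total variation after jittering a multinomial vector, as in Carter (2002). Its fine scales use a linearized transport map, an idea familiar from the matching problem (Ambrosio et al., 2019). The lower bound uses a stopped multiscale test function in the spirit of Ajtai et al. (1984), and a weak-type estimate of the kind studied by Cohen et al. (2003). We build the test function as a stochastic integral across scales, and this gives the exact constant for all $p$.

Section 2 contains the notation and assumptions, and Sec. 3 the main results. The lemmas on which they rest are proved in the Appendix.

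## 2. Preliminaries

Let $F$ be a distribution function on $(0,\infty)$ with density $f$ and finite mean $\mu$. We observe independent $Y_1,\dots,Y_n$ with distribution function $G$ and density $g(t)=tf(t)/\mu$. Put
$$
F_n(t)=\frac{\sum_iY_i^{-1}I(Y_i\le t)}{\sum_iY_i^{-1}},\qquad \alpha_n=\sqrt n\,(F_n-F).
$$
Take $U_i=G(Y_i)$, $X=\sqrt n\,\beta_n$ and $\omega(u)=\mu/G^{-1}(u)$. Then $F(t)=\int_0^{G(t)}\omega(u)\,du$. With $V(t)=\int_0^{G(t)}\omega\,dX$ we have
$$
\sqrt n\,\alpha_n(t)=\lambda_n\{V(t)-F(t)V(\infty)\},\qquad \lambda_n=\{1+V(\infty)/n\}^{-1}. \tag{2}
$$
If $EY_1^{-2}<\infty$, the finite-dimensional distributions of $\alpha_n$ converge to those of Horváth's process
$$
\Gamma(t)=\int_0^{G(t)}\omega\,dB-F(t)\int_0^1\omega\,dB. \tag{3}
$$

Fix $1\le p<\infty$. Distances are measured in the norm $\|x\|_{p,w}=(\int|x|^pw)^{1/p}$. The interval of integration is $[0,1]$ for $\beta_n$, and $[T_1,T_2]$ with $0<T_1<T_2<\infty$ for $\alpha_n$.

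**Assumptions**

**C(1).** The weight $w$ is continuous and positive on the interval of integration.

**D(1).** $\limsup\delta_n<1$, $\sqrt n\,\delta_n\to\infty$, and $\log(1/\delta_n)/\log n\to a$. Necessarily $0\le a\le1/2$.

**F(1).** The density $f$ is continuous and positive on a neighborhood of $[T_1,T_2]$.

**G(1).** Either $EY_1^{-3}<\infty$, or $EY_1^{-2}<\infty$ and $\delta_n$ is constant.

Condition F(2) of Fakoor and Zamini (2017) gives $f(x)=O(x^3)$ at zero, so it implies G(1).

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set
$$
m_p=\Big(\int|z|^p\phi(z)\,dz\Big)^{1/p},\qquad \kappa=\frac1{12\sqrt3\,\pi},\qquad r_n=m_p\{(\tfrac12+a)\kappa\log n\}^{1/2}.
$$
An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, and *rare* if its probability is $o(\delta_n)$. Positive constants $c,C$ may change from line to line. Couplings with a common marginal are joined without comment.

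We use the theorem of Strassen (1965). Let $P,Q$ be laws on a Polish space, and let $S^r$ be the closed $r$-neighborhood of $S$. If $Q(S)\le P(S^r)+\delta$ for all closed $S$, then there is a coupling in which the distance exceeds $r$ with probability at most $\delta$. Thus the Lévy–Prokhorov distance $\Pi(\xi,\xi')$ is the infimum of those $r$ for which some coupling has $P(\|\xi-\xi'\|>r)\le r$.

## 3. Main results

We begin with direct data.

**Theorem 1.** *Under C(1) and D(1),*
$$
\rho(\beta_n,B;\delta_n)\sim m_p\Big(\int_0^1w\Big)^{1/p}\left(\frac{1+2a}{24\sqrt3\,\pi}\,\frac{\log n}{n}\right)^{1/2}.
$$

**Proof.** The upper bound is Lemma 5, whose exceptional event is rare. For the lower bound apply Lemma 7 with $v=w$, noting that $D_*\le\sqrt n\,\|\beta_n-B\|_{p,w}$. The probability in that lemma eventually exceeds $\delta_n$. □

The formula does not extend beyond $a=1/2$.

**Theorem 2.** *Assume C(1), and let $\delta_n=n^{-a+o(1)}$ with $1/2<a<\infty$. Then, for large $n$,*
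$$
cn^{-1/2}\log n\le\rho(\beta_n,B;\delta_n)\le Cn^{-1/2}\log n .
$$

**Proof.** The upper bound follows from (1). Choose a smooth $\psi$ with $\int\psi=0$, $\int\psi^2=1$ and $\int\psi^3>0$. Put $S=\int\psi\,d\beta_n$ and $x=(2b\log n)^{1/2}$, where $0<b<a-1/2$. Cramér's theorem (Petrov, 1975, Ch. VIII) gives
$$
\frac{P(S>x)}{1-\Phi(x)}=1+\frac{x^3\int\psi^3}{6\sqrt n}+O\Big(\frac x{\sqrt n}\Big).
$$
Suppose that a coupling has $P(\|\beta_n-B\|_{p,w}>r)\le\delta_n$ with $r\le n^{-1/2}\log n$. The variable $\int\psi\,dB$ is standard normal and differs from $S$ by at most $C\|\beta_n-B\|_{p,w}$. Hence
$$
cx^2\phi(x)n^{-1/2}\le P(S>x)-\{1-\Phi(x)\}\le Cr\phi(x)+\delta_n .
$$
Since $\delta_n=o(\phi(x)n^{-1/2})$, we get $r\ge cn^{-1/2}\log n$. □

Under length bias, the density enters the constant only through its mean.

**Theorem 3.** *Under C(1), D(1), F(1) and G(1),*
$$
\rho(\alpha_n,\Gamma;\delta_n)\sim m_p\left(\int_{T_1}^{T_2}\Big(\frac\mu t\Big)^pw(t)\,dt\right)^{1/p}\left(\frac{1+2a}{24\sqrt3\,\pi}\,\frac{\log n}{n}\right)^{1/2}.
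$$

**Proof.** Denote the integral in the statement by $\sigma_p^p$.

*Lower bound.* Any coupling of $\alpha_n$ and $\Gamma$ on $[T_1,T_2]$ extends to a coupling of $X$ and $W=\sqrt nB$ for which (2) and (3) hold. On $A=[G(T_1),G(T_2)]$ the function $\omega$ is positive and continuously differentiable. Put $R=\sqrt n(\alpha_n-\Gamma)\circ G^{-1}$. By (2), (3) and integration by parts,
$$
\lambda_nX(u)-W(u)=\frac{R(u)}{\omega(u)}-\int_{G(T_1)}^uR\,(1/\omega)'+\text{an affine function of }u,\qquad u\in A .
$$
On a partition with mesh tending to zero, the integral term differs from a step function by $o(1)\|R\|_{L_p(A)}$ in $L_p(A)$.

Also, $|V(\infty)|\le\sqrt n\log n$ outside a rare event. This follows from the Berry–Esseen theorem in the first case of G(1), and from Chebyshev's inequality in the second.

Apply Lemma 7 with $v=\omega^p\cdot(w/g)\circ G^{-1}$, for which $\int_Av=\sigma_p^p$. Outside a rare event,
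$$
D_*\le(1+o(1))\sqrt n\,\|\alpha_n-\Gamma\|_{p,w}.
$$
The lower bound follows.

*Upper bound.* Fix $\varepsilon>0$. Divide the sample among $(0,T_1]$, $(T_1,T_2]$ and $(T_2,\infty)$. Let $\pi_1,\pi_2,\pi_3>0$ be the probabilities of these sets and $\nu_1,\nu_2,\nu_3$ the counts. By Lemma 1, outside a rare event,
$$
\nu_i-n\pi_i=\sqrt n\,\zeta_i+O(1),\qquad i=1,2,
$$
where $(\zeta_1,\zeta_2)$ has a fixed nondegenerate centered normal law.

Given the counts, the three groups are independent. For $i=1,3$, let $S_i$ be the conditionally centered sum of $\mu/Y_j$ over group $i$, and let $s_i^2$ be the variance of one term. A standardized sum of $k$ i.i.d. variables with a density and finite variance converges to the normal law in total variation (Prokhorov, 1952). With a third moment the distance is $O(k^{-1/2})$ (Sirazhdinov and Mamatov, 1962). We may therefore arrange that, outside a rare event,
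$$
S_1=s_1\sqrt{\nu_1}\,\zeta_3,\qquad S_3=s_3\sqrt{\nu_3}\,\zeta_4,
$$
with $\zeta_3,\zeta_4$ conditionally standard normal.

For the middle group put $u(t)=(G(t)-\pi_1)/\pi_2$ and $\omega_0(u(t))=\mu/t$. Apply Lemma 5 conditionally, with sample size $\nu_2$, with $\psi=\omega_0'$, and with $v(u(t))=(\mu/t)^pw(t)/u'(t)$. The centered counting function of the points $u(Y_j)$ then has the form $\sqrt{\nu_2}\,B+D$. Its contribution to $V(t)-F(t)V(\infty)$ is its image under the operator
$$
\mathcal Lx(t)=\omega_0(u(t))\,x(u(t))-\int_0^{u(t)}x\omega_0'+F(t)\int_0^1x\omega_0' .
$$
Outside a rare event, Lemma 5 gives
$$
\|\mathcal LD\|_{p,w}\le(1+2\varepsilon)\sigma_pr_n,\qquad \|D\|_\infty\le\log^5n. \tag{4}
$$

Put $\zeta_5=\int\omega_0\,dB$ and $B^\perp=B-E(B\mid\zeta_5)$. The conditional law of $(\zeta_3,\zeta_4,B)$ does not depend on the counts. Thus $\zeta=(\zeta_1,\dots,\zeta_5)$ has a fixed nondegenerate normal law and is independent of $B^\perp$.

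Both $V(t)$ and $V(\infty)$ are linear in the centered counts, in $S_1,S_3$, and in $\sqrt{\nu_2}B+D$. Substitute these expressions into (2), discarding the negligible event on which $|\zeta|$ or $\|B^\perp\|_\infty$ exceeds $\log n$. Outside a rare event, uniformly on $[T_1,T_2]$,
$$
\sqrt n\,\alpha_n=\sqrt n\,\tilde\Gamma+\mathcal LD+O(1),\qquad
\tilde\Gamma=\sum_{i=1}^5\tilde\zeta_ib_i+(1+s)\sqrt{\pi_2}\,\mathcal LB^\perp . \tag{5}
$$
Here the $b_i$ are fixed continuous functions, $\tilde\zeta_i=k_i(\zeta/\sqrt n)\zeta_i$, and $1+s=k_5(\zeta/\sqrt n)$. The fixed functions $k_i$ are smooth near zero and satisfy $k_i(0)=1$; they collect the factors $\lambda_n$ and $(\nu_j/n\pi_j)^{1/2}$. When $|\zeta|>\log n$, set $\tilde\zeta=\zeta$ and $s=0$. Letting $n\to\infty$ in (5) shows that $\sum\zeta_ib_i+\sqrt{\pi_2}\mathcal LB^\perp$ has the law of $\Gamma$ on $[T_1,T_2]$.

It remains to make $\tilde\Gamma$ Gaussian. On the ball $|z|\le\log n$, the map taking $\zeta$ to $\tilde\zeta$ is $z+O(|z|^2/\sqrt n)$, with derivative $\mathrm{Id}+O(|z|/\sqrt n)$. It is injective there and changes the normal density by a factor $1+O((1+|z|^3)/\sqrt n)$. Hence there is a copy $\zeta^*$ of $\zeta$ with $P(\zeta^*\ne\tilde\zeta)=O(n^{-1/2})$, such that $(\zeta,\zeta^*)$ is independent of $B^\perp$.

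Condition on $(\zeta,\zeta^*)$ and put $d=\lceil(1+|\zeta|)^2/\varepsilon^2\rceil$. Write $B^\perp=B'+B''$, where $B'$ is the conditional expectation of $B^\perp$ given its values at the points $i/d$. The two parts are independent. The difference between $B$ and its polygonal interpolation at these points is $B''$ plus an independent centered Gaussian process. Anderson's inequality therefore gives
$$
P\{\|B''\|_\infty>(\log n/d)^{1/2}\}\le2dn^{-2}.
$$
The Gaussian element $B'$ has dimension at most $d$, so its total variation distance from $(1+s)B'$ is at most $C|s|\sqrt d$. Choose a copy $B^*$ of $B'$, independent of $B''$, which equals $(1+s)B'$ except with that probability.

The conditional law of $B^*+B''$ is that of $B^\perp$. Hence
$$
\Gamma=\sum\zeta_i^*b_i+\sqrt{\pi_2}\,\mathcal L(B^*+B'')
$$
has the required law. Since $|s|\le C|\zeta|/\sqrt n$, we have $E|s|\sqrt d=O(n^{-1/2})$. Outside a rare event,
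$$
\sqrt n\,\|\tilde\Gamma-\Gamma\|_\infty\le C|\zeta|(\log n/d)^{1/2}\le C\varepsilon\sqrt{\log n},
$$
with $C$ independent of $\varepsilon$. Combine this with (4) and (5), and let $\varepsilon\downarrow0$. □

**Corollary 1.** *Under C(1),*
$$
\Pi(\beta_n,B)\sim m_p\Big(\int_0^1w\Big)^{1/p}\Big(\frac{\log n}{12\sqrt3\,\pi n}\Big)^{1/2}.
$$
*If F(1) holds and $EY_1^{-3}<\infty$, the same is true of $\Pi(\alpha_n,\Gamma)$, with $\int_{T_1}^{T_2}(\mu/t)^pw(t)\,dt$ in place of $\int_0^1w$.*

**Proof.** For every $c>0$, the sequence $\delta_n=c(\log n/n)^{1/2}$ satisfies D(1) with $a=1/2$. Apply Theorems 1 and 3 with $c$ on either side of the asserted constant. □

Now let $f_n(t)=h_n^{-1}\int K((t-y)/h_n)\,dF_n(y)$ be Jones' estimator, and let $f_{(n)}$ be the same expression with $F$ in place of $F_n$.

**Corollary 2.** *Assume C(1), F(1) and $EY_1^{-2}<\infty$. Let $K$ have compact support and bounded variation, and let $h_n\to0$. There are couplings for which, on $[T_1,T_2]$,*
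$$
\Big\|f_n-f_{(n)}-\frac1{\sqrt n\,h_n}\int K\Big(\frac{\cdot-y}{h_n}\Big)d\Gamma(y)\Big\|_{p,w}=O_P\Big(\frac{\sqrt{\log n}}{nh_n}\Big).
$$

**Proof.** Use the coupling constructed for Theorem 3 on a slightly larger interval, with constant weight and constant $\delta_n$. Its exceptional probability tends to zero. Integrate by parts and apply Minkowski's inequality. □

**Remark.** The origin cannot in general be included in Theorem 3. Suppose that $f$ is continuous and positive on $(0,\infty)$ and that $w=1$. Letting $T_1\downarrow0$ shows that the error on $[0,T_2]$ is of larger order than $(\log n/n)^{1/2}$. Also, our couplings are constructed for each $n$ separately, whereas Horváth's theorem is an almost sure statement along one sequence of observations.

## Appendix

Lemmas 1–5 construct the coupling, and Lemmas 6 and 7 prove its optimality. The *centered counting function* of $\nu$ points $U_i\in[0,1]$ is $\sum_iI(U_i\le t)-\nu t$. For $t$ in an interval $I$, we write $t_I\in[0,1]$ for the relative position of $t$ in $I$.

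**Lemma 1.** *Let $(K_1,\dots,K_d)$ be multinomial with total $n$ and means $N_i=n\pi_i\ge1$. Let $x\in\mathbb R^{d-1}$ be its vector of centered partial sums, and let $Q$ be the centered normal law with the same covariance. Let $P$ be the law of $x$ plus an independent uniform vector on $[-\frac12,\frac12]^{d-1}$. Then the relative entropy of $P$ with respect to $Q$ is at most $C\sum N_i^{-1}$. Consequently their total variation and Hellinger distances are at most $C(\sum N_i^{-1})^{1/2}$.*

**Proof.** Put $b=\frac12\log(2\pi n)-\frac12\sum\log(2\pi N_i)$. The log density of $Q$ is $b-\sum(y_i-y_{i-1})^2/(2N_i)$, where $y_0=y_d=0$. Its mean under $P$ is $b-(d-1)/2+O(\sum N_i^{-1})$.

The mean log density of $P$ is $\log n!+\sum N_i\log\pi_i-\sum E\log K_i!$. The logarithm of the gamma function has a positive fourth derivative. A third-order Taylor expansion at $N_i$ and Stirling's formula therefore give
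$$
E\log K_i!\ge N_i\log N_i-N_i+\tfrac12\log(2\pi N_i)+\tfrac12(1-\pi_i)-C/N_i .
$$
So the mean log density of $P$ is at most $b-(d-1)/2+C\sum N_i^{-1}$. Subtracting proves the lemma. □

**Lemma 2.** *In Lemma 1 take $d=2^m$ equal cells, with $m=\lceil(\log n)^{1/10}\rceil$. There is a coupling of $x$ with $y\sim Q$ such that $|x-y|_\infty\le Cm^3$ outside an event of probability $o(n^{-1/2})$.*

**Proof.** Regard $x$ and $y$ as functions on the grid $\{i/d\}$. For a dyadic interval $I=[s,t]$ of length at least $2/d$, put
$$
z_I=\{2y((s+t)/2)-y(s)-y(t)\}/\sqrt{n|I|}.
$$
These variables are independent and standard normal under $Q$. Let $\mathcal K=\{y:\max|z_I|\le m\}$.

In the dyadic Hungarian construction, the count $\nu_I$ is split by taking the count $K$ of the left half to be the binomial quantile transform of $z_I$. Tusnády's inequalities (Bretagnolle and Massart, 1989) state that
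$$
|K-\nu_I/2|\le1+\sqrt{\nu_I}\,|z_I|/2,\qquad |K-\nu_I/2-\sqrt{\nu_I}\,z_I/2|\le1+z_I^2/8 .
$$
On $\mathcal K$, for large $n$, the first inequality gives $|\nu_I-n|I||\le7m\sqrt{n|I|}$ by induction. The second then gives $|K-\nu_I/2-\sqrt{n|I|}z_I/2|\le5m^2$. Summing over the levels, $|x-y|_\infty\le5m^3$ on $\mathcal K$.

Put $r=5m^3+1$ and $\tau=|P-Q|(\mathcal K^c)$. For closed $S$ we obtain
$$
Q(S)\le P((S\cap\mathcal K)^r)+P(S\setminus\mathcal K)+\tau\le P(S^r)+Q(\mathcal K^r\setminus\mathcal K)+2\tau,
$$
because the two sets in the middle lie in $S^r$ and can overlap only in $\mathcal K^r\setminus\mathcal K$. Now
$$
Q(\mathcal K^r\setminus\mathcal K)\le Cdr\sqrt{d/n}\,\phi(m)=o(n^{-1/2}).
$$
Let $h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $Cd^2/n$ by Lemma 1. By the Cauchy–Schwarz inequality,
$$
\tau\le h^2+2h\,Q(\mathcal K^c)^{1/2}\le h^2+2h(2de^{-m^2/2})^{1/2}=o(n^{-1/2}).
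$$
Strassen's theorem completes the proof. □

Fix an integer $M\ge3$. Let $\mathcal H\subset L_2[0,1]$ consist of the functions with integral zero that are constant on each of $M$ equal cells. Let $\gamma$ be the standard Gaussian law on $\mathcal H$, and put $Jz(t)=\int_0^tz$. If $Z\sim\gamma$, then $JZ$ is a polygonal Brownian bridge. Let $x_\nu$ be the polygonal interpolation, on the same grid, of the centered counting function of $\nu$ uniform points.

**Lemma 3.** *There is a quadratic map $Q:\mathcal H\to\mathcal H$ with $EQ(Z)=0$ and*
$$
v_M:=E\int_0^1(JQ(Z))^2\le\kappa\log M+C, \tag{A.1}
$$
*where $C$ is absolute, which has the following property. For all large $\nu$, there is a coupling of $x_\nu$ with $Z\sim\gamma$ such that*
$$
P\{\|x_\nu-\sqrt\nu\,JZ-JQ(Z)\|_\infty>1\}\le\exp(-\nu^{1/100}). \tag{A.2}
$$

**Proof.** Use the orthonormal basis $e_1,\dots,e_{M-1}$, where $e_i=\sqrt2\cos(\pi i(l-\frac12)/M)$ on the $l$th cell. Then
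$$
\tau_{ijk}:=\int e_ie_je_k=2^{-1/2}\{I(i=j+k)+I(j=i+k)+I(k=i+j)-I(i+j+k=2M)\}.
$$
Define the coordinates of $Q$ by
$$
Q_i(z)=\frac12\sum_{j,k}\tau_{ijk}\frac{i^2}{i^2+j^2+k^2}\{z_jz_k-I(j=k)\}.
$$
Symmetrizing in $i,j,k$, and using $\sum e_j^2=M-1$ and $\int z=0$, we get
$$
\langle z,Q(z)\rangle-\operatorname{div}Q(z)=\tfrac16\int z^3. \tag{A.3}
$$

We have $Je_i(l/M)=\sqrt2\sin(\pi il/M)/\{2M\sin(\pi i/2M)\}$. By convexity and the orthogonality of the discrete sines,
$$
\int(Jz)^2\le M^{-1}\sum_l(Jz(l/M))^2\le\sum_iz_i^2\{(\pi i)^{-2}+M^{-2}\}.
$$
Since $\sum\tau_{ijk}^2=O(M^2)$, another symmetrization gives
$$
v_M\le\frac1{6\pi^2}\sum_{i,j,k}\frac{\tau_{ijk}^2}{i^2+j^2+k^2}+C\le\frac1{8\pi^2}\sum_{j+k<M}\frac1{j^2+jk+k^2}+C .
$$
The last sum is $\log M\int_0^\infty(1+t+t^2)^{-1}dt+O(1)$, and the integral equals $2\pi/(3\sqrt3)$. This proves (A.1).

In the rest of the proof constants may depend on $M$. Put $R=\nu^{1/100}$. Write the possible values of $x_\nu$ as $\sqrt\nu Jz$, and let
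$$
C_z=\{y\in\mathcal H:\sqrt\nu\,\|J(y-z)\|_\infty<\tfrac12\}.
$$
These sets are cells of a lattice tiling. Each is symmetric about $z$ and has diameter $O(\nu^{-1/2})$. Let $\phi_{\mathcal H}$ be the density of $\gamma$. Stirling's formula gives, uniformly for $|z|\le R$,
$$
P(x_\nu=\sqrt\nu Jz)=\operatorname{vol}(C_z)\,\phi_{\mathcal H}(z)\Big\{1+\frac{\int z^3}{6\sqrt\nu}+O\Big(\frac{R^6}\nu\Big)\Big\}. \tag{A.4}
$$

For large $\nu$, the map $T(z)=z+Q(z)/\sqrt\nu$ is a diffeomorphism on $\{|z|<2R\}$, and its image contains all $C_z$ with $|z|\le R$. By (A.3) and a change of variables, the image of $\gamma$ has density
$$
\phi_{\mathcal H}(y)\Big\{1+\frac{\int y^3}{6\sqrt\nu}+O\Big(\frac{R^6}{\nu}\Big)\Big\}.
$$
When this is integrated over $C_z$, the linear term in the expansion of $\phi_{\mathcal H}$ vanishes by symmetry. Thus $\gamma(T^{-1}C_z)$ also has the expansion (A.4).

Consider the function equal to $P(x_\nu=\sqrt\nu Jz)/\gamma(T^{-1}C_z)$ on $T^{-1}C_z$ for $|z|\le R$, and to one elsewhere. Normalize it to a density with respect to $\gamma$, and let $Z'$ have that density. The omitted lattice points and the omitted part of $\mathcal H$ both have probability $O(e^{-cR^2})$. Hence the density is uniformly $1+O(R^6/\nu)$. For the same reason we can couple $x_\nu$ and $Z'$ so that, except with probability $O(e^{-cR^2})$,
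$$
|Z'|<2R,\qquad \|x_\nu-\sqrt\nu JT(Z')\|_\infty\le\tfrac12 .
$$

Transform the coordinates of $Z'$ successively into independent standard normal variables by conditional quantile transforms, and call the result $Z$. Each conditional density, and so each of its two tails, is within a factor $1+O(R^6/\nu)$ of the normal one. The normal hazard rate is bounded below on $[-1,\infty)$. It follows that $|Z-Z'|=O(R^6/\nu)$ surely. Thus $\sqrt\nu\,|T(Z)-T(Z')|=o(1)$ on the event above, and (A.2) follows. □

**Lemma 4.** *Let $\varepsilon>0$. Let $\nu$ be Poisson with mean $N$, and let $X$ be the centered counting function of $\nu$ uniform points. For large $N$ there is a Brownian bridge $B$, independent of $\nu$, such that $D=X-\sqrt NB$ satisfies*
$$
\Big(E\int_0^1|D|^p\Big)^{1/p}\le(1+\varepsilon)m_p\sqrt{\kappa\log N},
$$
*and $P(\|D\|_\infty>\log^4N)=O(N^{-k})$ for every $k$.*

**Proof.** Fix $M$ and put $N_j=NM^{-j}$. Let $L$ be the largest integer with $N_L\ge\exp\{(\log N)^{1/3}\}$. Then $L\sim\log N/\log M$.

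Proceed down the $M$-adic tree. In each interval $I$ of level $j<L$, with count $\nu_I$, draw a pair $(x_I,Z_I)$ from Lemma 3, using any coupling if $\nu_I$ is small. This determines the counts of the children of $I$. At level $L$, couple the centered counting function $X_I$ with a bridge $B_I$ by (1). The draws at each level are conditionally independent.

The conditional laws of the $Z_I$ and $B_I$ do not depend on the past. These variables are therefore independent of each other and of $\nu$. Summing $|I|^{1/2}JZ_I(t_I)$ and $|I|^{1/2}B_I(t_I)$ over the intervals containing $t$ defines a Brownian bridge $B$, and
$$
D(t)=\sum_{j<L}q_j(t)+\sum_{j<L}s_j(t)+s_L(t).
$$
Here, with $I$ the interval of the relevant level containing $t$,
$$
q_j(t)=JQ(Z_I)(t_I),\quad s_j(t)=\{x_I-\sqrt{N_j}JZ_I-JQ(Z_I)\}(t_I),\quad s_L(t)=\{X_I-\sqrt{N_L}B_I\}(t_I).
$$

Put $r=\max(p,2)$. Each $\nu_I$ is Poisson with mean $N_j$, so $E|\sqrt{\nu_I}-\sqrt{N_j}|^r\le C_r$. Also $\operatorname{Var}JZ(t)\le1/4$. By (A.2), $E|s_j(t)|^r\le C_r$ for $j<L$ and $N$ large, with $C_r$ independent of $M$. The exceptional events contribute $o(1)$ by the Cauchy–Schwarz inequality, since all moments involved are polynomial in $N_j$.

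For fixed $t$, the $s_j(t)$ are martingale differences. Burkholder's inequality bounds the $L_r$ norm of $\sum_{j<L}s_j(t)$ by $C_r\sqrt L$. By (1), the $L_r$ norm of $s_L(t)$ is $O((\log N)^{1/3})$.

For fixed $t$, the $q_j(t)$ are independent and centered, with uniformly bounded moments of every order. By the ergodic theorem for $t\mapsto Mt\bmod1$, their average variance tends to $v_M$ for almost every $t$. Lyapunov's theorem, Rosenthal's inequality and dominated convergence give
$$
L^{-p/2}\int_0^1E\Big|\sum_{j<L}q_j(t)\Big|^pdt\to m_p^pv_M^{p/2}.
$$
Consequently
$$
\limsup_{N\to\infty}\frac{(E\int|D|^p)^{1/p}}{\sqrt{\log N}}\le\frac{m_p\sqrt{v_M}+C_r}{\sqrt{\log M}}.
$$
By (A.1), a large $M$ gives the first assertion.

There are $O(N)$ intervals in the construction. Outside an event of probability $O(N^{-k})$, all of $|Z_I|$, $\|B_I\|_\infty$ and $|\sqrt{\nu_I}-\sqrt{N_j}|$ are at most $\log N$, the errors in (A.2) are at most one, and those in (1) are at most $\log^2N$. Then $\|D\|_\infty=O(\log^3N)$. □

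**Lemma 5.** *Let $0\le a\le1/2$ and $\varepsilon>0$. Let $v$ be continuous and positive on $[0,1]$, and let $\psi$ be bounded and measurable. There are $\eta>0$ and couplings such that $D=\sqrt n(\beta_n-B)$ satisfies*
$$
\|D\|_{p,v}\le(1+\varepsilon)r_n\Big(\int v\Big)^{1/p},\qquad\|D\|_\infty\le\log^5n,\qquad\sup_u\Big|\int_0^uD\psi\Big|\le(\log n)^{1/3}.
$$
*The exceptional probability is $O(n^{-a-\eta})$ if $a<1/2$, and $o(n^{-1/2})$ if $a=1/2$.*

**Proof.** Let $\eta$ be small. Divide $[0,1]$ into $d$ equal cells, and couple the values of $\sqrt n\beta_n$ and $\sqrt nB$ on the grid. If $a<1/2$, take $d=\lfloor n^{1/2-a-\eta}\rfloor$ and use the total variation bound of Lemma 1. If $a=1/2$, use Lemma 2. Outside an event of the stated probability, the polygonal part of $D$ is uniformly $O((\log n)^{3/10})$.

Put $N=n/d$, so that $\frac12\log n\le\log N\le(\frac12+a+2\eta)\log n$ for large $n$. Given the grid values, fill the cells independently, using in each cell the coupling of Lemma 4 (with $\eta$ for $\varepsilon$) conditioned on its count. The cell bridges are independent of the grid values, so this defines a Brownian bridge $B$. Let $D_1,\dots,D_d$ be the cell errors, rescaled to $[0,1]$.

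Suppose first that the counts are independent Poisson variables with mean $N$. Then the $D_i$ are independent and centered, and all are bounded by $\log^4n$ outside a negligible event. Let $v_i$ be the maximum of $v$ on cell $i$. Since $d$ exceeds every power of $\log n$, truncation and Hoeffding's inequality give
$$
d^{-1}\sum_iv_i\int_0^1|D_i|^p\le1+(1+\eta)^pm_p^p(\kappa\log N)^{p/2}\,d^{-1}\sum_iv_i
$$
outside a negligible event.

Apply the same argument to the integrals of the cell errors against $\psi$. These are centered, and are $O(d^{-1}\log^4n)$ after truncation. Truncation changes their means by $O(n^{-k})$ for every $k$. Thus all their partial sums are at most one in absolute value outside a negligible event. An incomplete cell contributes $o(1)$.

Conditioning the Poisson total to equal $n$ multiplies probabilities by $O(\sqrt n)$, so these events remain negligible. Adding the polygonal part and taking $\eta$ small completes the proof. □

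We turn to the lower bound. Let $\mathcal V_M$ be the space of continuous functions on $[0,1]$ that are affine on each of $M$ equal cells, vanish at $0$ and $1$, and are orthogonal to $1$ and $t$. In the next lemma $\kappa$ reappears through the capacity of a thin tube around the diagonal of the unit cube.

**Lemma 6.** *For every small $\eta>0$ there are $M$, an orthonormal basis $e=(e_1,\dots,e_m)$ of $\mathcal V_M$, and an odd function $\Psi\in C_c^\infty(\mathbb R^m)$ such that, for standard normal $Z\in\mathbb R^m$,*
$$
E\int_0^1\{\nabla\Psi(Z)\cdot e'(t)\}^2dt=1,\qquad
b_*:=\frac16\sum_{i,j,k}E\,\partial_{ijk}\Psi(Z)\int e_ie_je_k\ge(1-\eta)\sqrt{\kappa\log M}.
$$

**Proof.** Let $c=\sum c_{ijk}\,e_i\otimes e_j\otimes e_k$ be symmetric. Put $\Psi_0=\sum c_{ijk}H_{ijk}$, where
$$
H_{ijk}(z)=z_iz_jz_k-z_iI(j=k)-z_jI(i=k)-z_kI(i=j).
$$
For $\Psi_0$, the two quantities in the lemma equal $6\int_{[0,1]^3}|\nabla c|^2$ and $\int_0^1c(t,t,t)\,dt$. Multiplying $\Psi_0$ by a smooth even cutoff of large radius changes them arbitrarily little, and we may then normalize. So it suffices to find $c$ for which
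$$
\frac{\{\int c(t,t,t)\,dt\}^2}{6\log M\int|\nabla c|^2} \tag{A.5}
$$
is arbitrarily close to $\kappa$.

Let $\bar x$ be the mean of the coordinates of $x\in\mathbb R^3$, and let $\varrho$ be the distance from $x$ to the diagonal. Fix a small $s>0$. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge1-s$. Take a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,s]$ and to $1$ on $[1-s,\infty)$, with $\int\psi'^2\le1+3s$. Set
$$
c_0(x)=\chi(\bar x)\,\psi\Big(\frac{\log(1/\varrho)}{\log M}\Big).
$$
For large $M$ this function is supported inside the cube. In cylindrical coordinates the volume element is $2\pi\sqrt3\,\varrho\,d\varrho\,d\bar x$. Therefore
$$
\int|\nabla c_0|^2=\frac{2\pi\sqrt3}{\log M}\int\chi^2\int\psi'^2+O(M^{-2s}).
$$

Let $c_1$ be the trilinear interpolant of $c_0$ on the grid of mesh $1/M$. The second derivatives of $c_0$ are $O(1+\varrho^{-2}I(\varrho\ge M^{s-1}))$. It follows that $\|\nabla(c_1-c_0)\|_2=O(M^{-s})$ and $c_1(t,t,t)=\chi(t)+O(1/M)$.

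Take $M$ divisible by $3$. Choose polygonal functions $l_0,l_1$ with knots $1/3$ and $2/3$, vanishing at $0$ and $1$, such that $\int l_i(t)t^jdt=I(i=j)$ for $i,j\in\{0,1\}$. Put $Rx=\sum_il_i\int x(t)t^idt$ and $c=(\mathrm{Id}-R)^{\otimes3}c_1$. Then $c$ is symmetric and lies in $\mathcal V_M^{\otimes3}$.

Every line parallel to an axis meets the support of $c_1$ in a set of length $O(M^{-s})$. Hence $\|c-c_1\|_\infty=O(M^{-s})$ and, by the Cauchy–Schwarz inequality, $\|\nabla(c-c_1)\|_2=O(M^{-s/2})$. As $M\to\infty$, the ratio (A.5) therefore tends to $\kappa(\int\chi)^2/(\int\chi^2\int\psi'^2)$. Let $s\downarrow0$. □

**Lemma 7.** *Let $0\le a\le1/2$ and $0<\varepsilon<1$. Let $v$ be continuous and positive on a nondegenerate closed interval $A\subset[0,1]$. There are $\eta>0$ and partitions of $[0,1]$ into intervals, with mesh tending to zero, which have the following property. For any couplings of $X=\sqrt n\beta_n$ and $W=\sqrt nB$, put*
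$$
D_*=\inf\Big(\int_A|\lambda X-W-l|^pv\Big)^{1/p}.
$$
*The infimum is over $|\lambda-1|\le n^{-1/2}\log^2n$ and over functions $l$ affine on each interval of the partition. Then*
$$
P\Big\{D_*>(1-\varepsilon)r_n\Big(\int_Av\Big)^{1/p}\Big\}
$$
*tends to one if $a=0$, and is eventually at least $n^{-a+\eta/2}$ if $a>0$.*

**Proof.** Take $\eta$ small in terms of $\varepsilon$, with $\eta<a$ if $a>0$, and take $M,e,\Psi$ from Lemma 6. Use the $M$-adic intervals $I$ for which
$$
n^\eta\le N_I:=n|I|\le n^{1/2+a-\eta}.
$$
Number their levels $0,\dots,L-1$ from coarse to fine, and let $N_k$ be the value of $N_I$ at level $k$. Then $L\log M\sim(\frac12+a-2\eta)\log n$. The partition in the statement is level $0$.

For a function $x$ define
$$
\xi_I(x)=-\frac1{|I|\sqrt{N_I}}\int_Ix(t)\,e'(t_I)\,dt .
$$
This vector vanishes when $x$ is affine on $I$. For $x=X$ it is $N_I^{-1/2}$ times the sum of the values of $e$ at the relative positions of the sample points in $I$. By the definition of $\mathcal V_M$, the rescaled copies of $e$ have integral zero and are orthogonal for different $I$. Thus the $\xi_I(W)$ are independent standard normal vectors, and the $\xi_I(X)$ have the same means and covariances. We write $\xi_k(x,t)$ and $t_k$ for $\xi_I(x)$ and $t_I$ when $I$ is the level-$k$ interval containing $t$.

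*Step 1: a test function.* Let $q$ be the exponent conjugate to $p$. Choose an odd $\varphi\in C_c^\infty(\mathbb R)$ such that, for standard normal $Z$,
$$
\|\varphi(Z)\|_q\le1,\qquad E\varphi'(Z)=EZ\varphi(Z)\ge(1-\eta)m_p .
$$
Put $u(s,x)=E\varphi(x+\sqrt{1-s}\,Z)$ and $\ell=\lfloor L^{1/4}\rfloor$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ for $|x|\le\|\varphi\|_\infty+\eta$ and to $0$ for $|x|\ge\|\varphi\|_\infty+2\eta$. Define the following functions of $t$ and $z=(z_0,\dots,z_{L-1})$:
$$
y_k=-\nabla\Psi(z_k)\cdot e'(t_k),\qquad S_k=L^{-1/2}\sum_{i<k}y_i,\qquad b_k=u_x(k/L,S_{(k-\ell)^+}),
$$
$$
T_k=L^{-1/2}\sum_{i<k}b_iy_i,\qquad \theta_k=b_k\prod_{0\le i\le k-\ell}\chi(T_i),\qquad H=L^{-1/2}\sum_{k<L}\theta_ky_k .
$$
The $\theta_k$ are uniformly bounded and depend on $z$ only through the $z_i$ with $i<k-\ell$. Their derivatives in $z$ up to order six are $O(L^C)$. When $z_i=\xi_i(x,t)$, the function $\theta_k$ is constant in $t$ on each interval of level $k$.

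The products of cutoffs decrease with $k$. By summation by parts, $H$ is a convex combination of zero and those $T_{k+1}$ whose $k$th product is positive. For such $k$ we have $|T_{k+1}|\le\|\varphi\|_\infty+2\eta+O(\ell/\sqrt L)$. Hence $|H|\le\|\varphi\|_\infty+3\eta$ for large $n$.

Now evaluate these functions at $z_i=\xi_i(W,t)$, with $t$ uniform on an interval of level $0$ and independent of $W$. Since $e'(t_k)$ depends on one $M$-adic digit of $t$, the $y_k$ are i.i.d. They are bounded, with mean zero and variance one.

Apply Taylor's formula and the equation $u_s+\frac12u_{xx}=0$, noting that $u(0,0)=0$. This shows that $T_k-u(k/L,S_k)$ is a martingale with increments $O(\ell/L)$, plus a remainder $O(L^{-1/2})$. By Doob's inequality its maximal absolute value tends to zero in probability. Thus, with probability tending to one, all cutoffs equal one. The central limit theorem now gives
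$$
H\xrightarrow{\mathcal D}\varphi(Z),\qquad L^{-1}\sum_kE\theta_k\to\int_0^1Eu_x(s,\sqrt sZ)\,ds=E\varphi'(Z). \tag{A.6}
$$

From now on $H(t)$ denotes this function of $W$. Let $v_n$ equal the minimum of $v$ on each level-$0$ interval contained in $A$, and zero elsewhere. There are at least $n^\eta$ intervals of level $0$, and the restrictions of $H$ to them are i.i.d. up to translation. For $p>1$, (A.6) and Hoeffding's inequality give $\int v_n|H|^q\le(1+\eta)\int_Av$ outside a negligible event. For $p=1$ we have $|H|\le1+3\eta$. In both cases, outside a negligible event,
$$
\Big|\int v_nHD\Big|\le(1+3\eta)\Big(\int_Av\Big)^{1-1/p}\Big(\int_A|D|^pv\Big)^{1/p}\quad\text{for all }D. \tag{A.7}
$$

*Step 2: a statistic that separates the two laws.* Define
$$
\Lambda(x)=L^{-1/2}\int v_n(t)\sum_{k<L}\sqrt{N_k}\;\theta_k(\xi(x,t),t)\,\Psi(\xi_k(x,t))\,dt,\qquad \Delta=\Lambda(X)-\Lambda(W).
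$$
Fix $t$ and $k$, and put $\Theta(z)=\theta_k(z,t)\Psi(z_k)$. The vector $(\xi_i(X,t))_{i\le k}$ is a sum of $n$ independent copies of a centered vector $\zeta$ with covariance $n^{-1}\mathrm{Id}$. Moreover $nE|\zeta|^r\le L^CN_k^{1-r/2}$ for $r=3,4$.

Replace the summands one at a time by normal vectors with the same covariance, expanding $\Theta$ to third order. The remainders total $O(L^C/N_k)$. The third derivatives are evaluated at hybrid sums of $n-1$ vectors. A second replacement, expanded to second order, changes their expectations to those at the full Gaussian sum, at cost $O(L^CN_k^{-1/2})$. Thus
$$
E\Theta(\xi(X,t))-E\Theta(\xi(W,t))=\frac n6\sum_{\alpha_1,\alpha_2,\alpha_3}E(\zeta_{\alpha_1}\zeta_{\alpha_2}\zeta_{\alpha_3})\,E\,\partial_{\alpha_1\alpha_2\alpha_3}\Theta(\xi(W,t))+O\Big(\frac{L^C}{N_k}\Big).
$$

The terms with all three coordinates at level $k$ sum to $b_*N_k^{-1/2}E\theta_k$. Every other nonzero term has levels $i_1\le i_2\le i_3$ with $i_1<k-\ell$. For such a term,
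$$
n|E\zeta_{\alpha_1}\zeta_{\alpha_2}\zeta_{\alpha_3}|\le CN_{i_3}(N_{i_1}N_{i_2}N_{i_3})^{-1/2}\le CM^{-\ell/2}N_k^{-1/2}.
$$
Both $M^{-\ell/2}$ and $N_k^{-1/2}$ are smaller than every negative power of $L$. By (A.6), $E\Delta\sim b_*\sqrt L\,E\varphi'(Z)\int_Av$. Hence, for large $n$,
$$
E\Delta\ge(1-7\eta)\,r_n\int_Av . \tag{A.8}
$$

Changing one observation changes at most two vectors $\xi_I(X)$ per level, each by $O(N_I^{-1/2})$. It therefore changes $\Lambda(X)$ by at most $L^CN_0/n$. On the Gaussian side, $|\partial\Lambda/\partial\xi_I|\le L^C|I|\sqrt{N_I}$, so the full gradient has norm at most $L^CN_0/\sqrt n$. The bounded differences inequality and Gaussian concentration give, for every coupling and every $r\ge2$,
$$
(E|\Delta-E\Delta|^r)^{1/r}\le C_rL^Cn^{a-\eta}. \tag{A.9}
$$

*Step 3: a pathwise bound.* Let $\Omega_n$ be the event that (A.7) holds and that all $|\xi_I(X)|$ and $|\xi_I(W)|$ are at most $\log n$. By Bernstein's inequality its complement is negligible. We work on $\Omega_n$.

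Take $\lambda$ and $l$ as in the statement, and put $x=\lambda X-l$ and $D=x-W$. Since $\xi_I(x)=\lambda\xi_I(X)$ and $N_0\le n^{1-\eta}$,
$$
|\Lambda(x)-\Lambda(X)|\le L^C\sqrt{N_0}\,|\lambda-1|\log n=o(1).
$$
Consider only intervals $I$ on which $v_n>0$, and put $d_I=|\xi_I(D)|$. Then
$$
d_I\le3\log n,\qquad |I|\sqrt{N_I}\,d_I\le C\int_I|D|. \tag{A.10}
$$

In $\Lambda(x)$, replace each $\theta_k(\xi(x,t),t)$ by $\theta_k(\xi(W,t),t)$. Only levels $i<k-\ell$ are involved, so (A.10) bounds the cost by $L^CM^{-\ell/2}\int_A|D|$. Next use the expansion
$$
\Psi(\xi_I(x))-\Psi(\xi_I(W))=\nabla\Psi(\xi_I(W))\cdot\xi_I(D)+O(d_I^2\wedge d_I).
$$
Because $v_n\theta_k$ is constant on the intervals of level $k$, the linear terms contribute exactly $\int v_nHD$ to $\Lambda(x)-\Lambda(W)$.

To bound the remainders, fix $s>0$ and consider the maximal intervals with $d_I>s$. They are disjoint. The sum of $|I|\sqrt{N_I}$ over all descendants of an interval is at most a constant times its value on that interval. By (A.10),
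$$
\sum_{I:\,d_I>s}|I|\sqrt{N_I}\le\frac Cs\int_A|D| .
$$
Integrating against $d(s^2\wedge s)$ over $0<s<3\log n$ gives
$$
L^{-1/2}\sum_I|I|\sqrt{N_I}\,(d_I^2\wedge d_I)\le CL^{-1/2}\log\log n\int_A|D|=o(1)\int_A|D| .
$$
All these bounds are uniform in $\lambda$ and $l$. Using (A.7) and taking the infimum, we obtain on $\Omega_n$
$$
\Delta\le(1+4\eta)\Big(\int_Av\Big)^{1-1/p}D_*+o(1). \tag{A.11}
$$

*Step 4: conclusion.* Let $\mathcal E$ be the union of $\Omega_n^c$ and the event in the statement. For small $\eta$ and large $n$, (A.8) and (A.11) show that $\Delta\le E\Delta-1$ outside $\mathcal E$.

If $a=0$, then (A.9) and Chebyshev's inequality give $P(\mathcal E)\to1$.

If $a>0$, Hölder's inequality and (A.9) give
$$
1-P(\mathcal E)\le E\{(\Delta-E\Delta)I(\mathcal E)\}\le C_rL^Cn^{a-\eta}P(\mathcal E)^{1-1/r}.
$$
With $r$ large, this implies $P(\mathcal E)\ge2n^{-a+\eta/2}$ for large $n$. Since $\Omega_n^c$ is negligible, the lemma follows in both cases. □
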